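# An Optimal Depth Bound for Proving Non-Termination of General Logic Programs from Derivations of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic termination tests run a concrete query and predict non-termination once a subgoal has recurred $d$ times. Shen, Yuan and You asked how the depth bound $d$ should be chosen. We give a choice that turns the prediction into a proof, for general logic programs with non-floundering queries under Prolog's control. Two conditions are needed on the observed part of the derivation. The recurring subgoals must follow a pattern, in which fixed contexts are iterated a polynomial or exponential number of times, and each round between two of them must have a proof graph of treewidth at most $k$. We prove the following. (1) For inputs of size $s$, $2^{(s+k)^{O(k)}}$ rounds imply non-termination, where the constant depends on the arities and the shape of the pattern. (2) The dependence on $k$ is optimal, and no computable bound exists if either condition is dropped. (3) No pattern is needed if the derivation has small treewidth as a whole. For derivations of depth $n$, termination passes from decidable to undecidable at treewidth $\Theta(\log\log n/\log\log\log n)$.

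## 1 Introduction

Whether a query terminates is among the first things a Prolog programmer needs to know. The question is undecidable even for one recursive clause [7]. Most methods therefore look for a sufficient condition in the program text, such as a level mapping that decreases along recursive calls [1, 6].

Shen, Yuan and You [21] proposed to examine the run instead. Their algorithm evaluates a concrete query and looks for a chain of $d+1$ subgoals, each an ancestor of the next, in which terms grow and the same set of clauses is used again and again. We call the passage from one subgoal of the chain to the next a *round*. After $d$ rounds the algorithm reports that the query most likely does not terminate. The report can be wrong, and the choice of $d$ was left as an open problem. A later version of the method is very accurate on benchmarks, but its authors note that they have no mathematical way of choosing the number of repetitions [19].

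Two observations guide our answer.

1. A correct bound cannot be computed from the program and the query alone. It must depend on some quantity measured on the derivation.
2. Many non-terminating programs traverse a growing term in every round. Their rounds, stacked on one another, form a grid, as the computations of a Turing machine do. A single round, however, often looks like a ladder.

We therefore measure the treewidth of the data flow in each round separately, and call it the *width* of the round. Put
$$B(s,r,k)=2^{(s+k)^{c\,r^2k}},$$
where $c$ is an absolute constant and $s$ is the input size. The parameter $r$ bounds the arities, the number of growing terms, and the number of variables shared by the copies of the inserted contexts. For every general logic program and non-floundering query we prove the following.

- If the subgoals follow a growth pattern for $B(s,r,k)$ rounds, each of width at most $k$, then the query does not terminate (Theorem 4.2). Nothing is assumed about later rounds.
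- If a derivation of depth $B(s,r,k)$ has width at most $k$ as a whole, the query does not terminate, however its terms grow (Theorem 4.1).
- For fixed $r$ and $s=O(k^2)$, both bounds have the optimal order $2^{2^{\Theta(k\log k)}}$. Neither hypothesis of the first result can be removed (Theorem 4.4).

The programs may use full unification, local variables under negation, and recursion through negation. The bounds are far too large to be used literally. They determine how much observation a proof needs in the worst case.

Section 2 defines records of derivations and their width. Section 3 proves the underlying theorem about positive programs. Section 4 derives the depth bounds, an algorithm and the lower bounds, and gives examples. Section 5 discusses related work, and Section 6 concludes.

### 1.1 Preliminary

We follow the terminology of [13]. Throughout, $P$ is a general logic program and the query $Q$ is an atom. Logarithms are binary.

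The *generalized SLDNF-tree* $GT_Q$ [20, 21] starts with the *top tree*, the SLDNF-tree of $Q$ under leftmost selection. When a ground literal $\neg A$ is selected, an arc leads to a subsidiary tree for $A$. A subsidiary tree is built depth-first, with clauses in textual order, and is abandoned at its first success leaf. The query is *non-floundering* if all negative literals selected in $GT_Q$ are ground. It *terminates* if $GT_Q$ is finite.

We use one standard fact [9, 12]. Over any Herbrand universe containing the symbols of $P$ and $Q$ there is a three-valued interpretation with these properties:

- A ground atom is *true* iff some ground clause instance with that head has only true body literals. It is *false* iff every such instance has a false body literal.
- If a derivation solves a sequence $K$ of literals with computed substitution $\theta$, then all ground instances of $K\theta$ are true.

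We let predicate symbols also serve as function symbols of the universe. Ground terms that are not atoms count as false.

For treewidth see [10]. Every clique lies in a bag of any tree decomposition. A decomposition can be made *nice* without increasing its width: the leaf bags are empty, the root bag is any prescribed single vertex, and each inner node introduces a vertex, forgets a vertex, or joins two equal bags.

## 2 Records of Generalized SLDNF-Derivations

We first define width for proofs from a positive program, which may be many-sorted.

**Definition 2.1.** A *proof graph* over a positive program $M$ is a finite linearly ordered set of vertices with the following data.

1. Each vertex has a function or predicate symbol and a list of earlier vertices as its *arguments*, of the right number and sorts. Thus it denotes a ground term or atom.
2. Each vertex $v$ that denotes an atom has a clause of $M$ and a map $\mu$ from the terms and atoms of that clause to vertices. The map preserves sorts, symbols and argument lists. It sends the head to $v$ and the body atoms to earlier vertices.

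The *scope* of $v$ consists of $v$, its arguments and, for an atom, the image of $\mu$. The *width* of the proof graph is the treewidth of the graph obtained by making each scope a clique. For a ground atom $A$, let $w(A)$ be the least width of a proof graph with a vertex denoting $A$, or $\infty$ if there is none.

Thus $w(A)$ is finite iff $A$ is provable from $M$. Two vertices may denote the same term, and a proved atom may be used many times. A repeated variable must be mapped to a single vertex, so every comparison of terms shows up in the graph.

Suppose the vertices split into numbered levels and a global set, all of bounded size, and each scope lies within two consecutive levels and the global set. Then the width is bounded. We call such graphs *ladders*.

Next we describe derivations of $P$ by proofs from a positive program $P^*$, with four sorts.

- *Terms* are built from the function and predicate symbols of the input, called *object symbols*, and from further symbols called *names*.
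- *Goals* are built by $nil$, $A\cdot G$ and $\neg A\cdot G$.
- *Equation lists* are built by $nil$ and $(S\approx T)\cdot E$.
- *States* have the form $top(A)$ or $any(G,E,G')$.

A ground term headed by a name stands for a variable, and different such terms stand for different variables. We write $t^\circ$ for the result of replacing the maximal name-headed subterms of $t$ by their variables.

Let $H_i\leftarrow K_i$, for $1\le i\le \ell$, be the clauses of $P$ in textual order. Obtain $H_i^*$ and $K_i^*$ by replacing each variable $X$ by $\nu_X(A\cdot G,E)$, where $\nu_X$ is a name. Abbreviate
$$G_i=K_i^*\cdot G,\qquad E_i=(A\approx H_i^*)\cdot E.$$
For a positive literal $L$ put $\langle L\rangle=true(L)$ and $st(L)=top(L)$. For $L=\neg B$ put $\langle L\rangle=fail(B\cdot nil,nil)$ and $st(L)=any(B\cdot nil,nil,B\cdot nil)$.

**Definition 2.2.** The program $P^*$ has the following clauses. Here $f\ne g$ range over object symbols, $H\leftarrow L_1,\dots,L_t$ ranges over $P$, and $i,j$ take all meaningful values.

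$$
\begin{array}{ll}
\text{(E)} & eq(S,T,(S\approx T)\cdot E).\qquad eq(S,T,(U\approx V)\cdot E)\leftarrow eq(S,T,E).\\
& eq(S,S,E).\qquad eq(S,T,E)\leftarrow eq(T,S,E).\\
& eq(S,T,E)\leftarrow eq(S,U,E),\,eq(U,T,E).\\
& eq(f(\vec S),f(\vec T),E)\leftarrow eq(S_1,T_1,E),\,eq(S_2,T_2,E),\dots\\
& eq(S_j,T_j,E)\leftarrow eq(f(\vec S),f(\vec T),E).\\
& in(S_j,T,E)\leftarrow eq(f(\vec S),T,E).\qquad in(S,T,E)\leftarrow in(S,U,E),\,in(U,T,E).\\[4pt]
\text{(F1)} & fail(G,E)\leftarrow eq(f(\vec S),g(\vec T),E).\qquad fail(G,E)\leftarrow in(S,S,E).\\
\text{(F2)} & fail(A\cdot G,E)\leftarrow fail(G_1,E_1),\dots,fail(G_\ell,E_\ell).\\
\text{(F3)} & fail(A\cdot G,E)\leftarrow eq(A,B,E),\,\langle\neg B\rangle.\\
& fail(\neg A\cdot G,E)\leftarrow eq(A,B,E),\,true(B).\qquad fail(\neg A\cdot G,E)\leftarrow fail(G,E).\\
\text{(T)} & true(H)\leftarrow\langle L_1\rangle,\dots,\langle L_t\rangle.\\[4pt]
\text{(S1)} & step(top(H),st(L_j))\leftarrow\langle L_1\rangle,\dots,\langle L_{j-1}\rangle.\\
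\text{(S2)} & step(any(A\cdot G,E,H_i\cdot G'),\,any(G_i,E_i,K_i\cdot G'))\\
& \qquad\leftarrow fail(G_1,E_1),\dots,fail(G_{i-1},E_{i-1}).\\
\text{(S3)} & step(any(\neg A\cdot G,E,\neg B\cdot G'),\,any(G,E,G'))\leftarrow\langle\neg B\rangle.\\
\text{(S4)} & step(any(\neg A\cdot G,E,\neg B\cdot G'),\,st(\neg B)).\\[4pt]
\text{(C)} & steps(X,Y)\leftarrow step(X,Y).\qquad steps(X,Z)\leftarrow step(X,Y),\,steps(Y,Z).\\
& link(U,A,V,B)\leftarrow steps(any(U\cdot nil,nil,A\cdot nil),\,any(W\cdot G,E,B\cdot G')),\,eq(W,V,E).
\end{array}
$$

For a positive $P$, a proof graph that uses (T), (S1) and (C) is essentially a partial proof tree drawn together with its terms. The other clauses account for failure. A state $any(G,E,G')$ encloses the actual goal between a generalization $G$, constrained by $E$, and an instance $G'$. The instance shows that a step is possible. The generalization shows that no earlier success cuts the step off.

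**Lemma 2.1.** *Ground atoms provable from $P^*$ have the following meaning.*

1. *$eq(S,T,E)$: every unifier of $E^\circ$ unifies $S^\circ$ and $T^\circ$.*
2. *$in(S,T,E)$: every unifier of $E^\circ$ makes $S^\circ$ a proper subterm of $T^\circ$.*
3. *$true(A)$: all ground instances of $A^\circ$ are true.*
4. *$fail(G,E)$: if $\sigma$ unifies $E^\circ$ and $G^\circ\sigma$ is ground, then $G^\circ\sigma$ contains a false literal.*

**Proof.** We use induction on proofs. Clauses (E), (F1), (F3) and (T) preserve these properties directly.

For (F2), let $\sigma$ unify $E^\circ$ and ground $(A\cdot G)^\circ$, and suppose $A^\circ\sigma$ is not false. Then some ground instance $(H_i\leftarrow K_i)\tau$ has head $A^\circ\sigma$ and no false body literal. The terms $\nu_X(A\cdot G,E)$ are too large to occur in $A$, $G$ or $E$. So we may redefine $\sigma$ to send the corresponding variables to $X\tau$. Now $\sigma$ unifies $E_i^\circ$. By induction $G_i^\circ\sigma$ contains a false literal, which must lie in $G^\circ\sigma$. ∎

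**Definition 2.3.** Fix a substitution $\theta$. A node $N$ of $GT_Q$ *realizes*

- $top(A)$, if $N$ is in the top tree and its selected subgoal is an atom that has $A^\circ\theta$ as an instance;
- $any(G,E,G')$, if its goal begins with $G^\circ\sigma$ for some unifier $\sigma$ of $E^\circ$, and $G'^\circ\theta$ is an instance of $G^\circ\sigma$.

**Lemma 2.2.** *Let $Q$ be non-floundering and terminating. If $N$ realizes $X$ and $step(X,Y)$ is provable, then some node strictly below $N$ realizes $Y$, for the same $\theta$.*

**Proof.** We use two remarks.

(L) Suppose a goal begins with $K$, and an instance $K'$ of $K$ begins with the head of an instance of a clause. By the lifting lemma, the goal can be resolved with that clause. The resolvent begins with a generalization of the sequence obtained from $K'$ by replacing that head by its body.

(N) Suppose the selected literal has $\neg B$ as an instance. It is ground, so it equals $\neg B$. If $B$ is false, the subsidiary tree has no success leaf. That tree is finite, so it fails and the derivation continues.

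For (S1), unfold the proofs of the premises by (T) until only premises $\langle\neg B\rangle$ remain. After applying $^\circ$ and $\theta$, this is a leftmost derivation by clause instances from $H$ to a goal beginning with $L_j$. By (L), (N) and Lemma 2.1, a path of the top tree follows it from $N$. If $L_j$ is positive, the last node realizes $Y$. Otherwise the root of its subsidiary tree does.

For (S2), let the goal at $N$ begin with $(A\cdot G)^\circ\sigma$. Suppose clause $h$, renamed by $\rho$, applies with mgu $\eta$. Let $\sigma'$ be $\sigma\eta$, redefined to send the variable for $\nu_X(A\cdot G,E)$ to $X\rho\eta$. Then $\sigma'$ unifies $E_h^\circ$, and the resolvent begins with $G_h^\circ\sigma'$.

For $h<i$, every ground instance of this sequence contains a false literal, so no derivation solves it. These branches are therefore finite and without success, and the search reaches clause $i$. By (L) that clause applies, and the child realizes $Y$.

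Clauses (S3) and (S4) follow from (N). ∎

We now say how subgoals may grow.

**Definition 2.4.** A *growth function* is a map $\varphi:\mathbb N\to\mathbb N$ of the form $\sum_i c_i n^{e_i}\beta_i^{\,n}$, with rational $c_i$ and integers $e_i\ge0$, $\beta_i\ge1$. In its size, the $e_i$ count in unary and the other numbers in binary.

A *context* is a term $D\neq\square$ with one or more occurrences of a hole $\square$. Some of its variables may be declared *local*, and these occur nowhere else. All other variables are *global*.

A *pattern* is built like a term or atom, with the additional construct $D^\varphi[T]$, called a *growth place*. Its value at $n$ is obtained by putting $T(n)$ into $\varphi(n)$ nested copies of $D$, with the local variables renamed apart in each copy.

For example, with $Z$ local, $[Z|\square]^{n}[\,[]\,]$ is a list of $n$ distinct variables.

The *frozen* pattern $\hat A$ is obtained from $A$ by replacing each global variable $X$ by a new constant name $\hat X$, and each local variable $Z$ by $\hat Z(\square)$ for a new name $\hat Z$. The contents of the hole differ from copy to copy, so $\hat A(n)^\circ$ is a variant of $A(n)$.

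Patterns can be expressed by clauses. Let $R$ be a pattern atom with growth places $D_j^{\varphi_j}[T_j]$, for $1\le j\le m$, and let $\vec X$ list the global variables of the $D_j$. Give place $j$ its own sort of *counters*, with constructors $o_j$ and $succ_j$ only. Add the clauses
$$
\begin{array}{l}
it_j(o_j,\vec X,Y,Y).\qquad it_j(succ_j(I),\vec X,Y,D_j[Z])\leftarrow it_j(I,\vec X,Y,Z).\\
goal(I_1,\dots,I_m)\leftarrow it_1(I_1,\vec X,T_1^\flat,Z_1),\dots,it_m(I_m,\vec X,T_m^\flat,Z_m),\,R^\flat.
\end{array}
$$
Here $\flat$ replaces each outermost growth place $j$ by $Z_j$. We identify counters with numbers. Then $R(n)$ has a provable instance iff $goal(\varphi_1(n),\dots,\varphi_m(n))$ is provable. A proof graph of this atom is a *record* of $R(n)$.

**Definition 2.5.** Let $A$ be a pattern atom over the object symbols. There are three kinds of rounds. In the last one, the two unfrozen copies of $A$ are renamed apart.

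| Kind | $R(n)$ | A node *fits* $A(n)$ if its selected atom |
|---|---|---|
| G | $steps(top(A(n)),top(\hat A(n+1)))$ | is in the top tree and has $A(n)$ as an instance |
| I | $steps(top(\hat A(n)),top(A(n+1)))$ | is in the top tree and has a common instance with $A(n)$ |
| V | $link(\hat A(n),A(n),A(n+1),\hat A(n+1))$ | is a variant of $A(n)$, anywhere in $GT_Q$ |

The *width of round $n$* is the least width of a record of $R(n)$.

To measure a derivation as a whole, add instead the clauses
$$run(o,X).\quad run(succ(I),X)\leftarrow step(X,Y),\,run(I,Y).\quad goal(I)\leftarrow run(I,top(Q)).$$
The *width of $Q$ at depth $n$* is $w_Q(n)=w(goal(n))$.

In rounds of kind I, the variables of the pattern stand for arbitrary terms, which need not grow regularly. The next lemma shows that an observed derivation supplies its own records. The depth bounds do not depend on it.

**Lemma 2.3.** *Let $Q$ be non-floundering.*

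1. *If $Q$ does not terminate, then $w_Q(n)$ is finite for all $n$.*
2. *Let the atom selected at $N$ be an ancestor of the one selected at $N'$, and let them be variants of $A(n)$ and $A(n+1)$. If both nodes are in the top tree, round $n$ of kind G has a record. If all branches leaving the path from $N$ to $N'$ on its left fail finitely without solving the atom at $N$, round $n$ of kind V has a record.*

**Proof.** Clauses (E) and (F1) can replay the unification algorithm. They prove $fail(G,E)$ when $E^\circ$ has no unifier, and $eq(S,T,E)$ when its mgu unifies $S^\circ$ and $T^\circ$. Simultaneous induction on the number of nodes, including subsidiary trees, then turns finitely failed subtrees into proofs of $fail$, by (F2) and (F3), and solved atoms into proofs of $true$, by (T).

Take a finite path. Within each SLDNF-tree that it visits, apply the composition of its mgus to its goals, and write names for the remaining variables. In the top tree, consecutive ancestors are now related by (S1). Wherever the left branches fail, as they do in subsidiary trees, the instantiated goals serve as third components for (S2)–(S4). For part 2, omit the literals pending at $N$, and choose the names so that the last atom becomes $\hat A(n+1)$.

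For part 1, König's lemma gives an infinite path. If it leaves the top tree, it yields arbitrarily many steps (S2)–(S4). Otherwise it contains an infinite chain of ancestors [20, Lemma 3.8], which yields arbitrarily many steps (S1). ∎

## 3 Extending Proofs of Small Width

In this section, $M$ is any positive program with a predicate $goal$ whose $m\ge1$ arguments have distinct counter sorts.

**Theorem 3.1.** *Let $\varphi=(\varphi_1,\dots,\varphi_m)$ be growth functions. Let $s\ge2$ bound the total size of $M$ and $\varphi$, let $a$ bound the arities, and let $k\ge1$. It is decidable whether $w(goal(\vec n))\le k$. Moreover, there is an explicit*
$$d=2^{(s+k)^{O(amk)}}$$
*such that, if $w(goal(\varphi(n)))\le k$ for $n_0\le n<n_0+d$, then the same holds for all $n\ge n_0$.*

The proof needs two lemmas. Recall that the Parikh image of a grammar is the set of letter-count vectors of its words.

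**Lemma 3.2.** *One can construct a context-free grammar over $m$ letters whose Parikh image is $\{\vec n: w(goal(\vec n))\le k\}$. It has $(s+k)^{O(ak)}$ nonterminals and at most two symbols on the right of each rule.*

**Proof.** Distinguish a vertex $\rho$ with symbol $goal$, and mark it and all vertices reachable from it through arguments. Since arguments precede their vertices, the marking is determined by local conditions: $\rho$ is marked, arguments of marked vertices are marked, and every marked vertex other than $\rho$ is an argument of a marked vertex. The number of marked vertices with symbol $succ_j$ is $n_j$.

A nonterminal describes a bag. It is an ordered list of at most $k+1$ positions, each with the following data:

- a symbol, and bits telling whether it is marked and whether it is $\rho$;
- for each argument, an *entry*, which is an earlier position, *below* or *open*;
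- two bits, *justified* and *supported*.

An entry that is a position must have the right sort, and must be marked if its owner is. There are at most $(k+2)(16s)^{k+1}(k+3)^{a(k+1)}$ nonterminals. We describe the rules from the leaves upward.

1. The empty list derives the empty word.
2. *Introduce.* Insert a position anywhere, neither justified nor supported, and with no entry *below*. Open entries of other positions may be set to it.
3. *Check.* A position may become justified if all its entries are positions and, in the case of an atom, some clause and some map into the positions satisfy Definition 2.1(2). It may become supported if it is an entry of a marked position.
4. *Forget.* Delete a position other than $\rho$ that is justified and, if marked, supported. Entries pointing to it become *below*. Emit letter $j$ if it is marked and has symbol $succ_j$.
5. *Join.* Combine two lists that agree on symbols, marks, $\rho$ and all entries that are positions, provided no entry is *below* in both. An entry of the result is *below* if it is so in either list. The last two bits are combined by disjunction.

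The start symbol is the single position $\rho$, with symbol $goal$, marked and justified, and with all entries *below*.

A nice decomposition of a proof graph, rooted at $\rho$, gives a parse tree, because every scope lies in a bag.

Conversely, take a parse tree and identify corresponding positions along its edges. Going upward, an entry can only change from *open* to a position and then to *below*. Together with rule 5, this gives each argument of each vertex exactly one value. The orders of adjacent bags agree on common vertices, so they extend, bag by bag along the tree, to one linear order. Rules 3 and 4 enforce Definition 2.1 and the marking conditions, and they put every scope in a bag. We obtain a proof graph of width at most $k$ whose counters are the letter counts. ∎

By Parikh's theorem [15], the set of relevant $n$ is now ultimately periodic. Taking a common multiple of all possible periods would cost a third exponential. The next lemma avoids this by showing that few periods are needed.

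**Lemma 3.3.** *Let $L\subseteq\mathbb N^m$ be the Parikh image of a grammar with $h$ nonterminals and at most two symbols on the right of each rule. Let $\varphi$ have size at most $s$, where $s\ge\max(m,2)$. There is an explicit $d=2^{(h+s)^{O(m)}}$ such that, if $\varphi(n)\in L$ for $n_0\le n<n_0+d$, then $\varphi(n)\in L$ for all $n\ge n_0$.*

**Proof.** *Pumps.* Put $b=2^{h+1}$. A *pump at $X$* is the Parikh vector of $uv$, where $X\Rightarrow^+uXv$ and $|uv|\le b$.

If a parse tree has a path with more than $h$ nonterminals, it has a subtree whose longest path has exactly $h+1$. That subtree yields at most $b$ letters and repeats a nonterminal on this path, so a pump can be cut out. Hence the vector of any parse tree is a vector $x_0\in[0,b]^m$ plus a sum of pumps at nonterminals of that tree. Conversely, any pumps at its nonterminals can be inserted into it.

*Cones.* Take linearly independent pumps and complete them to a basis by unit vectors. Let $\Delta$ be the absolute value of the determinant, so $1\le\Delta\le\Delta_0=m!\,b^m$. Cramer's rule gives two facts.

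- The real cone spanned by the pumps is defined by inequalities $\psi(x)\ge0$, where each linear form $\psi$ has integer coefficients of absolute value at most $\Delta_0$.
- A vector of that cone whose entries are divisible by $\Delta$ is a nonnegative integer combination of the pumps.

*A threshold.* Let $\delta\le2^s$ be a common denominator of the coefficients of $\varphi$. For $\psi$ and $x_0$ as above, put
$$g(n)=\delta\,\psi(\varphi(n)-x_0).$$
Both $g(n)$ and $g(n+1)-g(n)$ are integer combinations of monomials $n^e\beta^n$ with $e\le s$ and $1\le\beta\le2^s$. The absolute values of their coefficients sum to at most some $H=2^{(h+s)^{O(1)}}$, independent of $\psi$ and $x_0$.

Put $T=H+1+4^s(s+1)^2$, and order monomials lexicographically by $(\beta,e)$. For $n\ge T$, the ratio of a monomial to a larger one is at most
$$\max\bigl(1/n,\ n^s\exp(-n/2^s)\bigr)=1/n,$$
because $\ln n\le\sqrt n$. So on $[T,\infty)$ each of the two functions vanishes identically or has the sign of its leading coefficient.

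If $g(n)\ge0$ for one $n\ge T$, then $g$ is constant or tends to $+\infty$. Its difference cannot then have a negative leading coefficient. Thus
$$g(n)\ge0\text{ for some }n\ge T\quad\Longrightarrow\quad g\text{ is nondecreasing on the integers}\ge T.\tag{$*$}$$

*Few periods.* Call a set $U$ of at most $m$ nonterminals *good* if there are linearly independent pumps at members of $U$ whose cone contains $\varphi(n'')-\varphi(n')$ for all $n''\ge n'\ge T$. For each good $U$, fix **one** such family, with determinant $\Delta_U$. Put
$$q=\delta\prod_{U\text{ good}}\Delta_U\ \le\ 2^s\Delta_0^{(h+1)^m}.$$
Let $p\le q^2$ be the product of $q$ and its Euler totient. For $n\ge q$, every monomial $n^e\beta^n$ has period $p$ modulo $q$. Hence $\varphi(n+p)-\varphi(n)$ is divisible by every $\Delta_U$.

We claim that $\varphi(n)\in L$ implies $\varphi(n+p)\in L$ when $n\ge T+q$. Take a parse tree for $\varphi(n)$. By Carathéodory's theorem, $\varphi(n)-x_0$ lies in the cone of linearly independent pumps at nonterminals of this tree. Let $U$ consist of one such nonterminal for each of these pumps. Applying $(*)$ to each inequality of the cone shows that $U$ is good.

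Now use the family fixed for $U$, which may be a different one. Its cone contains $\varphi(n+p)-\varphi(n)$, and $\Delta_U$ divides this vector. So the vector is a sum of pumps at members of $U$. Inserting them into the tree proves the claim.

Any $T+q+p$ consecutive natural numbers end with $p$ consecutive ones that are at least $T+q$. The lemma follows from the claim and the bounds on $T$, $q$ and $p$. ∎

**Proof of Theorem 3.1.** Apply Lemma 3.3 to the grammar of Lemma 3.2. Membership in its Parikh image is decidable, since only finitely many words have a given vector. ∎

## 4 Testing Termination of General Logic Programs

### 4.1 The Depth Bounds

Let $s\ge2$ bound the total size of $P$, $Q$ and the pattern, if there is one. Let $r\ge2$ bound the arities of the object symbols, the number of growth places, and the number of global variables occurring in contexts.

The positive programs of Definition 2.5 have size $s^{O(1)}$, arities $O(r)$ and at most $4r$ counters. If $\varphi(n)$ is a growth function, so is $\varphi(n+1)$, with polynomially larger size. So we can fix the constant $c$ such that $B(s,r,k)$ is at least the number $d$ of Theorem 3.1 for all these programs and all $k\ge1$.

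**Theorem 4.1.** *Let $Q$ be non-floundering. If $w_Q(n)\le k$ for some $n\ge B(s,r,k)$, then $w_Q(n)\le k$ for all $n$, and $Q$ does not terminate.*

**Proof.** The function $w_Q$ is nondecreasing. Indeed, we can cut the chain of $run$ atoms in a proof graph at any point, relabel the counter there as $o$, and justify that atom by the fact for $run$. Deleting the other $run$, $goal$ and counter vertices that are no longer used leaves a proof graph of no greater width.

Theorem 3.1 with $\varphi(n)=n$ now gives $w_Q(n)\le k$ for all $n$. The root of $GT_Q$ realizes every instance of $top(Q)$. If $Q$ terminated, Lemma 2.2 would give arbitrarily long paths in the finite tree $GT_Q$. ∎

**Theorem 4.2.** *Let $Q$ be non-floundering. Fix a pattern $A$ and one of the kinds G, I, V. Suppose that some node of $GT_Q$ fits $A(n_0)$, and that round $n$ has width at most $k$ for*
$$n_0\le n<n_0+B(s,r,k).$$
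*Then all rounds $n\ge n_0$ have width at most $k$, and $Q$ does not terminate.*

**Proof.** The first assertion is Theorem 3.1, or is trivial if $A$ has no growth place. So $R(n)$ has a provable instance $R(n)\gamma$ for each $n\ge n_0$.

Suppose $Q$ terminates. We show that below any node $N$ fitting $A(n)$ there is a node fitting $A(n+1)$. This is impossible in a finite tree.

*Kind G.* With $\theta$ the identity, $N$ realizes $top(A(n)\gamma)$. By Lemma 2.2, a lower node realizes $top(\hat A(n+1))$, and so it fits $A(n+1)$.

*Kind I.* Choose $\theta$ so that $\hat A(n)^\circ\theta$ is an instance of the atom selected at $N$. Then a lower node realizes $top(A(n+1)\gamma)$. Its selected atom shares the instance $(A(n+1)\gamma)^\circ\theta$ with $A(n+1)$.

*Kind V.* With $\theta$ the identity, $N$ realizes $any(\hat A(n)\cdot nil,nil,A(n)\gamma\cdot nil)$. So a lower node realizes a state $any(W\cdot G,E,\hat A(n+1)\cdot G')$ for which $eq(W,A(n+1)\gamma,E)$ is provable. Its selected atom has $A(n+1)$ as an instance. By Lemma 2.1, it is also an instance of $A(n+1)$. Hence the two are variants. ∎

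Theorem 4.2 is our main result. Unlike Theorem 4.1, it puts no limit on the width of the derivation as a whole.

### 4.2 An Algorithm

**Algorithm 4.1.** *Input:* a program $P$ and a non-floundering query $Q$. Interleave the following three processes.

1. Construct $GT_Q$, treating the branches of the top tree fairly. If the construction ends, return *Yes*.
2. For $k=1,2,\dots$, test whether $w_Q(B(s,r,k))\le k$. If so, return *No*.
3. Enumerate the constructed nodes, patterns, kinds, and numbers $n_0$ and $k$. If the hypotheses of Theorem 4.2 hold, return *No* together with the node and the pattern.

The tests are effective by Theorem 3.1. Growth functions can be enumerated, because the threshold and period arguments of Lemma 3.3 decide whether an expression takes only natural values. Put
$$\lambda(n)=\frac{\log\log n}{\log\log\log n}.$$

**Theorem 4.3.** *Algorithm 4.1 returns Yes iff $Q$ terminates, and returns No only if $Q$ does not terminate. With $\varepsilon=1/(2cr^2)$, it returns No in each of the following cases, and the widths in question are then bounded.*

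1. *$w_Q(n)\le\varepsilon\lambda(n)$ for infinitely many $n$.*
2. *For some pattern and kind, a node fits $A(n_0)$, all rounds $n\ge n_0$ have finite width, and round $n$ has width at most $\varepsilon\lambda(n)$ for all large $n$.*

**Proof.** Correctness follows from Theorems 4.1 and 4.2. For $k=\lfloor\varepsilon\lambda(n)\rfloor$,
$$\log\log B(s,r,k)=cr^2k\log(s+k)\le(\tfrac12+o(1))\log\log n.$$
So $B(s,r,k)=o(n)$. In case 1, Theorem 4.1 applies for some large $n$. In case 2, for large $n$ all rounds from $n_0$ to $n$ have width at most $k$, and Theorem 4.2 applies. ∎

### 4.3 Optimality

**Theorem 4.4.** *There are a fixed positive program and a constant $c'$ with the following properties.*

1. *For each $k\ge1$ there is a pattern $A$ of size $O(k^2)$, with one growth place, such that $A(0)$ terminates although its first $2^{k^k}$ rounds of kind G have width at most $c'k$. There is also a terminating query $Q$ of size $O(k)$ with $w_Q(2^{k^k})\le c'k$.*
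2. *Termination is undecidable on a decidable set of queries, each of which either terminates or satisfies $w_Q(n)\le c'\lambda(n)$ for all large $n$.*
3. *No computable depth bound is correct if the rounds in Theorem 4.2 are only required to have finite width.*
4. *No computable depth bound is correct for rounds of width at most $c'$ if the pattern is replaced by the conditions of [21]: expanded variants of increasing size, and the same set of clauses in each round.*

In part 4 the subgoals are ground, and the width of a round from $A$ to $A'$ means $w(steps(top(A),top(A')))$.

**Proof.** Take a deterministic two-counter machine with undecidable halting problem. Write its configurations as $c_i(f^x(0),f^y(0))$ and its instructions as facts for a predicate $move$. Add the fact $move(t(f(X)),t(X))$. Let $J_1,\dots,J_u$ be ground instances of these facts, one of each. The remaining clauses are:

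$$
\begin{array}{l}
dec(K,[f(D)|L],[D|L]).\qquad dec(K,[0|L],[K|L'])\leftarrow dec(K,L,L').\\
zero([]).\qquad zero([0|L])\leftarrow zero(L).\\
big(K,C,X,f(X))\leftarrow zero(C).\\
big(K,C,X,Z)\leftarrow dec(K,C,C'),\,big(K,C',X,Y),\,big(K,C',Y,Z).\\
less(0,f(Y)).\qquad less(f(X),f(Y))\leftarrow less(X,Y).\\
fill(0,K,[]).\qquad fill(f(I),K,[K|C])\leftarrow fill(I,K,C).\\
alive(0,W).\qquad alive(f(I),W)\leftarrow move(W,W'),\,alive(I,W').\\
q(K,C,X)\leftarrow big(K,C,0,Y),\,less(X,Y),\,q(K,C,f(X)).\\
p(K,W)\leftarrow alive(K,W),\,fill(K,K,C),\,big(K,C,0,Y),\,down(Y,K,W).\\
down(f(Y),K,W)\leftarrow down(Y,K,W).\qquad down(0,K,W)\leftarrow p(f(K),W).\\
h(g(W,H))\leftarrow J_1,\dots,J_u,\,move(W,W'),\,h(g(W',g(W,H))).
\end{array}
$$

Let $K=f^k(0)$, and let $C$ be the list of $k$ copies of $K$. Read $C$ as a number in base $k+1$, from which $dec$ subtracts one. Then $big(K,C,0,Y)$ terminates with the single answer $Y=f^{\ell_k}(0)$, where
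$$\ell_k=2^{(k+1)^k-1}\ge2^{k^k}.$$

This answer has a proof graph of width $O(k)$. Arrange the bags as the recursion tree of $big$. The bag of a call contains:

- the $k+1$ vertices of $K$, which also serve as all digits;
- the list cells of $C$ and $C'$, and the proof of $dec$ or $zero$;
- the top vertices of $X$, $Y$ and $Z$;
- the vertices for the call and its two subcalls.

Each list cell occurs in a connected subtree. Each cell of the answer occurs along the path between the leaf that creates it and the next leaf, or the root. Consecutive cells of the answer share a leaf bag.

The width stays $O(k)$ if we *attach* $O(1)$ new vertices to each cell of the answer, adding them to all bags that contain it, and add $O(k)$ further vertices to every bag.

*Part 1, rounds.* Take $A(n)=q(K,C,f^n(0))$. The query $A(0)$ terminates, since $less$ fails at $n=\ell_k$. For $n<\ell_k$, attach to the $i$-th cell from the top of the answer the $i$-th cell of $f^n(0)$, together with its $less$ atom, iterator atoms and counters. Add the remaining $O(k)$ vertices to every bag. This gives a record of width $O(k)$.

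*Part 2.* The query $Q=p(f(0),W)$ terminates iff the machine halts from $W$. Call the steps from $p(f^j(0),W)$ to $p(f^{j+1}(0),W)$ *stage $j$*. There are more than $\ell_j$ of them.

Attach the vertices for the $down$ steps, including their $run$ atoms and counters, to the cells of the answer. To every bag of the stage add $W$, the proofs of $alive$ and $fill$, and the vertices of its first and last steps. Then join the decompositions of successive stages in a row.

A run of $n$ steps that ends in stage $k$ thus has width $O(k+|W|)$. For $k\ge2$ we have $n\ge\ell_{k-1}$, so $k=O(\lambda(n))$. This proves part 2. The same decomposition for the terminating query $p(K,t(K))$ completes part 1.

*Part 3.* For the pattern $p(f^{n+1}(0),W)$, round $n$ of kind G has a record iff the machine makes $n+1$ moves. A computable depth bound would therefore bound the length of halting runs.

*Part 4.* The query $h(g(W,0))$ has one round for each move. Each round uses the same set of clauses. It wraps the old argument in a larger term, so the new subgoal is an expanded variant of the old one. Draw the old subgoal as a tree. The round touches or creates only $O(1)$ vertices, so its width is bounded. Again a computable depth bound would decide the halting problem. ∎

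Theorem 4.3(1) and Theorem 4.4(2) place the border of decidability at width $\Theta(\lambda(n))$.

### 4.4 Examples

In each example the records are ladders, so Algorithm 4.1 returns *No*.

**Example 4.1.** Consider the query $p(0)$ and the program
$$p(X)\leftarrow\neg odd(X),\,p(f(f(X))).\qquad odd(f(0)).\qquad odd(f(f(X)))\leftarrow odd(X).$$
The subsidiary trees grow without bound. By (F2) and (F3), however, each failure follows from the preceding one with boundedly many new vertices. So $w_Q$ is bounded, and Theorem 4.1 applies.

**Example 4.2** ([21]). The clause $p(X)\leftarrow\neg p(f(X))$ recurses through negation. For the query $p(a)$, use the pattern $p(f^n(a))$ and kind V. A round consists of one step (S2) and one step (S4), and the levels are the cells of the argument.

**Example 4.3** ([21]). For the usual $append$ program and the query $append(Y,Y,Y)$, use kind G and the pattern
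$$append(Y,\,[Z|\square]^n[Y],\,Y)$$
with $Z$ local. A round is one step, in which $Y$ is instantiated to the last cell of the new list.

**Example 4.4** ([21]). The following program deletes, adds and shuffles list elements. Here $reverse$ has its usual definition with an accumulator.
$$
\begin{array}{l}
p([X_1,X_2|Y])\leftarrow q([X_1,X_2|Y],Z),\,reverse(Z,[],Z_1),\,p(Z_1).\\
q([X_1,X_2|Y],[X_3,f(X_1,X_2),X_2|Y]).
\end{array}
$$
The elements grow in a complicated way, but kind I lets us ignore them. Let $A(n)$ be $p$ applied to a list of $n+2$ distinct variables. The query $p([a,b])$ fits $A(0)$. Each level of a round holds one input cell, its element, one accumulator cell, and the atoms and counters that handle them.

**Example 4.5** ([16]). With the usual unary comparison and addition, consider
$$while(X,Y)\leftarrow gt(X,Y),\,add(X,Y,Z),\,while(Z,f(Y)).$$
The pattern $while(f^{2+n(n+1)/2}(0),f^{n+1}(0))$ grows quadratically. In a round of kind G, level $i$ holds the $i$-th cells from the top of $X$, of $Y$ and of the new part of $Z$. The top of $X$ is global.

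## 5 Related Work

### 5.1 Work on Termination Analysis

The dynamic approach of [21] was refined in [20] and turned into a prediction tool in [19]. These papers look for features that every infinite derivation must have. We look for finite observations that only a non-terminating query can produce.

Sound criteria based on loops are due to Payet and Mesnard [17] and to Voets and De Schreye [24]. Emmes, Enger and Giesl [8] introduced pattern rules for non-looping non-termination in term rewriting, and Payet [16] adapted them to positive logic programs. This is the closest work to Theorem 4.2. Our patterns extend the iterated contexts of [16] by local variables and growth functions. Those methods derive a rule for all $n$ symbolically and have been implemented. Our theorem guarantees detection from finitely many rounds and covers negation. We do not claim that it covers every derivation they detect.

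Clause (S1) is a form of the binary unfolding of Codish and Taboch [4]. The clauses for $eq$ and $fail$ express Clark's equality theory and completion [3].

### 5.2 Work on Loop Checking

The checks of Bol, Apt and Klop [2] compare goals by equality or subsumption. A subgoal in the top tree that calls a variant or a generalization of itself is the case of Theorem 4.2 with no growth place. The OS-check [18] and the VAF-checks [22] allow growth and use a depth bound, but they may prune finite derivations.

### 5.3 Work on Treewidth and Parikh Images

Lemma 3.2 uses the standard passage from tree decompositions to automata [5], with an explicit count of states. Madhusudan and Parlato [14] explained many decidability results for automata by the treewidth of their runs, and Theorem 4.1 is in that spirit. Theorem 4.2 differs in that only the individual rounds need small width.

The use of a few independent pumps in Lemma 3.3 is related to Kopczyński's window theorem for commutative grammars [11]. The gap in Theorem 4.3 resembles the space gap of Stearns, Hartmanis and Lewis [23].

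## 6 Conclusions

For non-floundering queries whose subgoals follow a growth pattern, the depth bound of a dynamic termination test can be chosen as a function of the width of the observed rounds. The test then proves non-termination, also through negation. The bound is doubly exponential in $k\log k$, and this order is necessary. Without the pattern, or without the limit on width, no computable bound exists.

Two questions remain. One is whether growth by arbitrary linear recurrences can be allowed, since the proof of Lemma 3.3 needs a computable point beyond which signs are constant. The other is practical. A tool could search the records of a few rounds directly for the pumps used in that proof, and it would be useful to know how soon they appear in real programs.
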